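# The price of an empirical null for false discovery rate control in heteroscedastic contaminated normal mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $z$-scores from a large-scale study are often modelled by a contaminated normal mixture whose null component is estimated from the data. We determine what this estimation costs when the aim is to control the false discovery rate (FDR) at a fixed level $q\le 1/2$. The $n$ scores are independent, and at most a fraction $\alpha$ of them are non-null. Each non-null score follows an arbitrary normal mixture with component variances at least $1-\eta$ times the unknown null variance. For a null centred at zero, FDR control is compatible with the power of the oracle Benjamini–Hochberg procedure at every level below $q$ if and only if
$$\{(1-\alpha)^{-2}-1\}\{\eta\log n+(\log\log n)^{-2}\}\to0 .$$
We also find the exact loss in two regimes. The best oracle level that can be matched is the limit of $q\exp(-\sqrt{2\pi e}\,\alpha\eta\log n)$ when $\alpha\to0$, and the limit of $q\exp[-\pi^3/\{2(1-\alpha)\log\log n\}^2]$ when $\eta=0$. A step-up procedure that takes $(\alpha,\eta)$ as input attains these limits and has FDR at most $q+1/n$ in finite samples. When $\eta=0$, it needs no bound on the non-null proportion. The criterion and the first constant remain valid for an unknown centre if $\alpha\le1/4$.

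**Keywords:** Analytic continuation; Benjamini–Hochberg procedure; empirical null; false discovery rate; heteroscedastic contaminated normal model.

## 1. Introduction

In genomics, brain imaging and many other fields, thousands of hypotheses are summarized by $z$-scores $X_1,\ldots,X_n$ and then screened with the procedure of Benjamini and Hochberg (BH) [1]. The theoretical null distribution $N(0,1)$ often fits such scores poorly. In the police data of Efron [8], for example, the bulk of the 2749 scores has a standard deviation near 1.4. Efron [7] therefore advocated an empirical null, which is estimated from the scores themselves.

Extending the model of Dai and Charnigo [5], Niu, Li and Fu [14] described the scores by the heteroscedastic contaminated normal mixture
$$(1-\alpha_0)N(0,\sigma_1^2)+\alpha_0N(\mu,\sigma_2^2), \tag{1}$$
and constructed an EM-test for the presence of the second component. That test prepares for the real task, which is to list the non-null cases while controlling the FDR. Here the unknown null variance is a serious obstacle. A relative error $\delta$ in the variance changes the tail probability at $z$ by a factor of about $\exp(\delta z^2/2)$, and BH uses thresholds with $z^2$ as large as $2\log n$.

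The closest earlier work is that of Roquain and Verzelen [15]. They asked whether one can control the FDR and still have the power of the *oracle*, that is, BH applied with the true null. With $k$ arbitrary non-null distributions, they showed that this is possible if $k\ll n/\log n$ and impossible if $k\gg n/\log n$. One-sided alternatives were treated in [4].

For normal non-null components, Fourier methods estimate the null more accurately [3, 11, 12], and related confidence intervals are studied in [17]. However, Kotekal and Gao [12] showed that with a fixed fraction of mean-shifted scores, the minimax error for the variance is of order $1/\log n$. An error of this size distorts extreme $p$-values by a constant factor. Estimation theory therefore does not settle the question for models such as (1).

We study a class that connects these settings. A configuration in $\mathcal P_n(\alpha,\eta)$, where $\alpha,\eta\in[0,1]$, consists of a set $\mathcal H_0$ of $n_0\ge(1-\alpha)n$ null cases and independent scores
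$$X_i\sim N(\mu_0,\sigma^2)\quad(i\in\mathcal H_0),\qquad X_i\sim G_i*N\{0,(1-\eta)\sigma^2\}\quad(i\notin\mathcal H_0). \tag{2}$$
The scale $\sigma>0$ and the distributions $G_i$ are unknown and unrestricted. We consider a *known centre*, $\mu_0=0$ as in (1), and an *unknown centre*, for which we always assume $\alpha\le1/4$. Given the component labels, model (1) is of the form (2) whenever $\sigma_2^2\ge(1-\eta)\sigma_1^2$. The value $\eta=1$ gives the arbitrary alternatives of [15], and $\eta=0$ includes the mean-shift model of [12].

We show that the cost of the empirical null is governed by the single index
$$\Delta_n=\{(1-\alpha)^{-2}-1\}\{\eta\log n+(\log\log n)^{-2}\}. \tag{3}$$
The oracle can be matched if and only if $\Delta_n\to0$. This has three consequences.

* If non-null variances are at least the null variance and the centre is known, the oracle can be matched exactly when the guaranteed number of *nulls* is of larger order than $n/\log\log n$. Almost all cases may be non-null.
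* If non-null variances may fall below the null variance by a fixed factor, however close to one, the barrier of $n/\log n$ *non-nulls* returns.
* At both boundaries we obtain the loss with its exact constant. In the model of [15] with $k\sim an/\log n$, the best oracle level that can be matched is $q\exp(-\sqrt{2\pi e}\,a)$.

Our procedure inverts a goodness-of-fit band, as in [6] and [15, Section 6], and the band is of the Berk–Jones type [2]. It uses only scores that it has already decided not to reject, in the spirit of [13], so that a leave-one-out argument like that of [9] applies. The reduction of the lower bounds to two indistinguishable mixtures follows [15]. The loss of accuracy under analytic continuation along a strip is classical; see [16].

Section 2 presents the procedure and the theorems, and Section 3 returns to model (1). All proofs are in the Appendix.

## 2. Main Results

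Throughout, $q\in(0,1/2]$ is fixed and $n\ge16$. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $z_k=\bar\Phi^{-1}\{qk/(2n)\}$. For a closed interval $I$, let $S(I)$ be the number of scores outside $I$.

The oracle $\mathrm{BH}_q$ rejects the scores outside $[\mu_0-\sigma z_k,\mu_0+\sigma z_k]$, where $k$ is the largest index for which at least $k$ scores lie outside this interval. It rejects nothing if there is no such index. The FDR of a rejection set $R$ is the expectation of $|R\cap\mathcal H_0|/\max(|R|,1)$.

### 2.1. A step-up procedure

Let $\mathcal F(\mu,s)$ be the family of distributions
$$(1-\alpha)N(\mu,s^2)+\alpha\,G*N\{0,(1-\eta)s^2\},$$
with $G$ arbitrary. Let $F_n$ be the empirical distribution function, and put $\psi(u)=\arcsin\sqrt u$ and $\kappa=2\{\log(2n)/n\}^{1/2}$. The nulls that are compatible with the data on $I$ form the set
$$\mathcal C(I)=\Big\{(\mu,s):\ \sup_{x\in I}|\psi(F_n(x))-\psi(F(x))|\le\kappa\ \text{ for some }F\in\mathcal F(\mu,s)\Big\}.$$
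If the centre is known, only $\mu=0$ is allowed. For given $(\mu,s)$, the constraints are linear in $G$.

**Step 1.** If $\alpha\le1/4$, let $I_{n+1}$ be the interval between the order statistics $X_{(\lceil0.45n\rceil)}$ and $X_{(\lceil0.55n\rceil)}$. Otherwise, let $I_{n+1}$ be the shortest interval $[-x,x]$ containing at least $n/\log n$ scores.

**Step 2.** For $k=n,n-1,\ldots,1$, let $I_k$ be the smallest closed interval, possibly unbounded, that contains $I_{k+1}$ and all the intervals
$$[\mu-sz_k,\ \mu+sz_k],\qquad(\mu,s)\in\mathcal C(I_{k+1}).$$

**Step 3.** Let $\hat k$ be the largest $k\le n$ with $S(I_k)\ge k$, and let $\hat R=\{i:X_i\notin I_{\hat k}\}$. If there is no such $k$, let $\hat R$ be empty.

The procedure thus moves outward from the middle of the histogram and updates the plausible nulls as it goes.

### 2.2. Finite-sample and asymptotic properties

**Theorem 2.1.** *For every configuration in $\mathcal P_n(\alpha,\eta)$, the FDR of $\hat R$ is at most $qn_0/n+1/n$.*

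Now let $\alpha=\alpha_n<1$ and $\eta=\eta_n$ depend on $n$, and suppose that $\Delta_n\to\Delta\in[0,\infty]$. This can always be arranged along a subsequence. Call a level $q'\in(0,q]$ *attainable* if some sequence of procedures $R$ satisfies
$$\limsup_n\ \sup_{\mathcal P_n(\alpha,\eta)}\mathrm{FDR}(R)\le q,\qquad \lim_n\ \sup_{\mathcal P_n(\alpha,\eta)}P\big(|R\setminus\mathcal H_0|<|\mathrm{BH}_{q'}\setminus\mathcal H_0|\big)=0.$$
These are the criteria of [15], taken at a fixed level. We define the *price* of the empirical null as
$$\Pi=\inf\{\log(q/q'):q'\text{ is attainable}\},$$
with $\inf\emptyset=\infty$. Thus $\Pi=0$ means that the oracle can be matched at every level below $q$, and $\Pi=\infty$ means that it cannot be matched at any level.

**Theorem 2.2.** *There is an absolute constant $C$ such that $\Delta/2\le\Pi\le C\Delta$ if the centre is known, and $\Delta/2\le\Pi\le C(\Delta+\sqrt\Delta)$ if the centre is unknown and $\alpha\le1/4$. In both cases, $\Pi=0$ if and only if $\Delta=0$, and $\Pi=\infty$ if and only if $\Delta=\infty$.*

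**Theorem 2.3.** *(i) If $\alpha\to0$, then for a known or unknown centre,*
$$\Pi=\sqrt{2\pi e}\ \lim_n\alpha\eta\log n=\tfrac12\sqrt{2\pi e}\,\Delta.$$
*(ii) If $\eta=0$ and the centre is known, then*
$$\Pi=\frac{\pi^3}{4}\lim_n\frac1{\{(1-\alpha)\log\log n\}^2}=\frac{\pi^3}4\Delta.$$

Our procedure attains all the upper bounds, in a form stronger than the definition requires.

**Theorem 2.4.** *Suppose $\Delta<\infty$. Let $U$ be any applicable upper bound for $\Pi$ in Theorem 2.2 or 2.3, and fix $q'<qe^{-U}$. For all large $n$ and every configuration in $\mathcal P_n(\alpha,\eta)$,*
$$P(\mathrm{BH}_{q'}\subseteq\hat R\subseteq\mathrm{BH}_q)\ge1-1/n.$$
*In the setting of Theorem 2.3(ii), this remains true if the procedure is run with $\alpha$ replaced by one.*

We briefly explain the two terms in (3). Non-null scores with reduced variance can reshape the null component on the scale $\sqrt\eta$. For small $\alpha$, this hides a variance error of order $\alpha\eta$, which the threshold magnifies by $\log n$.

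The iterated logarithm has a different source. The null variance matters most when the oracle threshold $z$ is large. But a large threshold shows that the observed tails are nearly normal up to $z$. The Laplace transform of the mixing distribution is then under control in a strip of half-width $z$. Analytic continuation along this strip recovers frequencies up to $(2/\pi)z\log\log n$, which can far exceed the usual deconvolution limit $\sqrt{\log n}$. In other words, the configurations in which the null is hardest to estimate are not those in which an accurate estimate is needed.

### 2.3. Choice of $\alpha$ and $\eta$

Suppose that the centre is known and that each non-null score is an effect plus independent noise with the null distribution. Then one should take $(\alpha,\eta)=(1,0)$. By Theorems 2.1, 2.3 and 2.4, this choice is valid for any number of non-nulls, and it is asymptotically optimal without knowledge of that number.

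When $\eta>0$, both inputs are modelling assumptions. If $\alpha$ is fixed in $(0,1)$ and $\eta$ is of order $1/\log n$, Theorem 2.2 bounds the price above and below, but we have not determined its exact value.

## 3. An Example

Consider model (1) with $\sigma_2\ge\sigma_1$, and run the procedure with $(\alpha,\eta)=(1,0)$. Conditioning on the component labels shows that its FDR is at most $q(1-\alpha_0)+1/n$ for all such parameter values, including those arbitrarily close to homogeneity. Under homogeneity, it makes a rejection with probability at most $q+1/n$. For each fixed $\alpha_0<1$ and $q'<q$, it contains all the discoveries of $\mathrm{BH}_{q'}$ with probability tending to one, uniformly in $\mu$, $\sigma_1$ and $\sigma_2\ge\sigma_1$.

For the police data, the fit reported in [14] is $0.951N(0,1.391^2)+0.049N(0.021,2.610^2)$, so the fitted variances are ordered in this way. Theorem 2.3(i) indicates what the ordering assumption is worth. With $n=2749$ and $\alpha=0.05$, the factor $\exp(-\sqrt{2\pi e}\,\alpha\eta\log n)$ equals $1$ for $\eta=0$, about $0.85$ for $\eta=0.1$, and about $0.19$ for $\eta=1$.

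These figures only evaluate an asymptotic formula for the class (2). We have not studied the power of the procedure at moderate sample sizes.

## Appendix A. Proofs

We first establish four lemmas. Lemma A.1 gives the coverage of the band. Lemmas A.2 and A.3 bound the nulls that are compatible with the data, and Lemma A.4 converts two indistinguishable mixtures into a lower bound. The theorems are proved afterwards.

Write $\ell=\log n$ and $\ell_2=\log\log n$. Let $\phi_v$ be the $N(0,v)$ density, extended to the complex plane, and let $\phi=\phi_1$. The letter $C$ denotes absolute constants. The meaning of "large $n$" and of $o(1)$ may depend on $q$, $q'$ and the sequences $\alpha,\eta$, but not on the configuration or the sample. By equivariance, we take $(\mu_0,\sigma)=(0,1)$ in the upper bounds.

The normal hazard rate is increasing and lies between $x$ and $x+1$ for $x\ge0$. Hence, for $0\le x\le y$,
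$$(y^2-x^2)/2\le\log\{\bar\Phi(x)/\bar\Phi(y)\}\le(y-x)(y+1). \tag{A.1}$$
The upper bound also holds for $x<0\le y$.

Let $\bar F$ be the average of the distributions of the $X_i$. Then $\bar F\in\mathcal F(0,1)$, because surplus nulls can be absorbed into $G$. Define the event
$$E=\Big\{\sup_x|\psi(F_n(x))-\psi(\bar F(x))|\le\kappa\Big\}.$$
On $E$, every $\mathcal C(I)$ contains $(0,1)$, and so $I_k\supseteq[-z_k,z_k]$. Note also that $|\psi(u)-\psi(u')|$ is an upper bound for each of $|u-u'|$, $|\sqrt u-\sqrt{u'}|$ and $|\sqrt{1-u}-\sqrt{1-u'}|$.

**Lemma A.1.** *$P(E)\ge1-1/n$.*

*Proof.* Let $\mathrm{KL}(u',u)$ be the Kullback–Leibler divergence between Bernoulli distributions. By [10, Theorem 1], an average of $n$ independent Bernoulli variables with expectation $u$ is at least $u'>u$ with probability at most $\exp\{-n\mathrm{KL}(u',u)\}$, and similarly for the lower tail. Jensen's inequality gives
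$$\mathrm{KL}(u',u)\ge-2\log\cos\{\psi(u')-\psi(u)\}\ge\{\psi(u')-\psi(u)\}^2.$$
Apply this to $F_n(x_j)$ and $F_n(x_j-)$, where $x_j$ is the $\sin^2\{j\pi/(2n)\}$-quantile of $\bar F$ and $1\le j<n$. With probability at least $1-1/n$, all these deviations on the $\psi$-scale are at most $\{2\log(2n)/n\}^{1/2}$. By monotonicity, the deviation at any other point exceeds this bound by at most $\pi/(2n)$. The sum is at most $\kappa$. ∎

**Lemma A.2.** *Fix $v_0>0$ and $\beta,\gamma>0$ with $\beta+\gamma<1$. For $j=1,2$, let $F_j=\Lambda_j*N(0,v)$ be a distribution with density $f_j$, where $v_0\le v\le1$. Suppose that $|F_1-F_2|\le2\kappa$ on an interval $J\subseteq[-1,1]$ of length at least $\ell^{-2}$. Suppose also that $f_j\le\exp(\ell^\beta)\phi_v$ on $[-L,L]$, where $\ell^{1/4}\le L\le\ell$. Then, for large $n$,*
$$|f_1(x+i\omega)-f_2(x+i\omega)|\le\ell^{-2}\phi_v(i\omega)\qquad(|x|\le10,\ |\omega|\le\Omega) \tag{A.2}$$
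*with $\Omega=(2/\pi)\gamma L\ell_2$.*

*Proof.* For complex $\xi$,
$$\frac{f_j(\xi)}{\phi_v(\xi)}=\int\exp\Big(\frac{\xi\theta}v-\frac{\theta^2}{2v}\Big)\,d\Lambda_j(\theta). \tag{A.3}$$
Thus $D=(f_1-f_2)/\phi_v$ is entire, and $|D|\le2\exp(\ell^\beta)$ on the strip $|\operatorname{Re}\xi|\le L$.

The second derivative of $F_1-F_2$ is bounded by $C/v_0$. A difference quotient with step $\sqrt\kappa$ therefore gives $|f_1-f_2|=O(\sqrt\kappa)$ on $J$. Hence $|D|\le n^{-1/5}$ on $J$.

Let $x_0$ be the midpoint of $J$. Map the strip $|\operatorname{Re}\xi-x_0|<L-1$ conformally onto the unit disc by
$$\zeta=\tan(x'+iy'),\qquad x'+iy'=\frac{\pi(\xi-x_0)}{4(L-1)}.$$
The image of $J$ contains $[-a,a]$, where $a=\ell^{-4}$. For $\xi=x+i\omega$ as in (A.2), we have $\cos2x'\ge1/2$ and $e^{2|y'|}\le2\ell^\gamma$. Therefore
$$1-|\zeta|^2=\frac{2\cos2x'}{\cosh2y'+\cos2x'}\ge\frac{\ell^{-\gamma}}3.$$

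Now write $\zeta=a(w+1/w)/2$ with $|w|\ge1$, and let $\rho=2/a-2$. The circle $|w|=1$ is mapped onto $[-a,a]$, and the annulus $1\le|w|\le\rho$ is mapped into the unit disc. Our point satisfies $|w|\le2|\zeta|/a+1\le\rho(1-\ell^{-\gamma}/7)$, so
$$\vartheta:=\frac{\log(\rho/|w|)}{\log\rho}\ge\frac{\ell^{-\gamma}}{35\ell_2}.$$
Hadamard's three-circles theorem yields
$$\log|D(\xi)|\le-\vartheta\ell/5+\ell^\beta+\log2\le-2\ell_2,$$
because $1-\gamma>\beta$. Finally, $|\phi_v(x+i\omega)|\le\phi_v(i\omega)$. ∎

Fix $q'<q$ and put $z'_k=\bar\Phi^{-1}\{q'k/(2n)\}$. Let $k^*$ be the index selected by $\mathrm{BH}_{q'}$, with $k^*=0$ if there is none. Write $\delta^+=\max(\delta,0)$.

**Lemma A.3.** *Suppose $\Delta<\infty$. Consider any sample in $E$ with $k^*\ge1$, any $k^*\le k\le n$, and any $(\mu,s)\in\mathcal C(I_{k+1})$. Put $z=z_k$ and $\delta=s^2-1$. Then $I_{n+1}\subseteq[-0.63,0.63]$ for large $n$, and the following bounds hold uniformly.*

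*(a) $|\mu|+\delta^+z=o(1)$, $\ \delta^+z^2\le C\Delta+o(1)$, and $|\mu|z\le C\sqrt{\alpha\Delta}+o(1)$.*

*(b) If $\alpha\to0$, then $\delta^+z^2\le\sqrt{2\pi e}\,\Delta+o(1)$.*

*(c) If $\eta=0$ and the centre is known, then $\delta^+z^2\le\pi^3\Delta/2+o(1)$.*

*In case (c), the inclusion, the bound in (c) and the relation $\delta^+z=o(1)$ also hold when the procedure is run with $\alpha$ replaced by one.*

*Proof.* Let $F_1=\bar F$, and let $F_2\in\mathcal F(\mu,s)$ fit the data on $I_{k+1}$. Then $|F_1-F_2|\le2\kappa$ on $I_{k+1}$. Note that $0.67\le z\le\{(2+o(1))\ell\}^{1/2}$.

Since $\Delta<\infty$, we have $\alpha\eta=O(1/\ell)$ and $1/(1-\alpha)=O(\ell_2)$. If $\alpha>1/4$, then $\mu=0$ and $\eta=O(1/\ell)$. In that case we assume $s>1$, since otherwise the bounds on $\mu$ and $\delta^+$ are trivial.

*Part 1: the starting interval.* Let $\alpha\le1/4$ and $I_{n+1}=[a,b]$. The function $\bar F$ is continuous unless $\eta=1$, in which case its jumps are at most $\alpha=o(1)$. On $E$, the jumps of $F_n$ are therefore $o(1)$. Hence $F_j(a)=0.45+o(1)$ and $F_j(b)=0.55+o(1)$. We also have
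$$0\le F_2(x)-(1-\alpha)\Phi\{(x-\mu)/s\}\le\alpha, \tag{A.4}$$
which gives $[a,b]\subseteq[\mu-0.63s,\mu+0.63s]$.

Either $\eta\le1/20$, so that the density of $F_2$ is at most $1/s$, or $\alpha=o(1)$. In both cases $b-a\ge0.09s$. The same statements hold for $F_1$ with $(\mu,s)=(0,1)$. Consequently $I_{n+1}\subseteq[-0.63,0.63]$, its length is at least $0.09$, and
$$1/14\le s\le14,\qquad|\mu|\le10.$$

For $\alpha>1/4$, the interval $[-1/2,1/2]$ has empirical mass at least $0.38(1-\alpha)-2\kappa>1/\ell$, so it contains $I_{n+1}$. The density of $\bar F$ is at most one, so $I_{n+1}$ has length at least $1/\ell-2\kappa\ge\ell^{-2}$.

*Part 2: the available frequencies.* Put $v=(1-\eta)\min(1,s^2)$, so that $F_j=\Lambda_j*N(0,v)$. If $\eta$ is bounded away from one, then $v$ is bounded away from zero. Since $f_j\le\phi_v(0)$, Lemma A.2 applies with $J=I_{n+1}$, $L=\ell^{1/3}$, $\beta=3/4$ and $\gamma=\pi/16$. Thus (A.2) holds with
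$$\Omega=\ell^{1/3}\ell_2/8. \tag{A.5}$$

Suppose next that $z\ge\ell^{0.3}$ and $1-v\le\ell^{-1/3}$. By the maximality of $k^*$,
$$S([-x,x])\le2n\bar\Phi(x)/q'\qquad(0\le x<z'_{k^*}).$$
Indeed, if $z'_j\le x<z'_{j-1}$ with $j>k^*$, the left side is at most $j-1$. If $x<z'_n$, the bound is trivial.

Let $L=z-2$. By (A.1), $L<z_{k+1}$, so $[-L,L]\subseteq I_{k+1}$. For $0\le x\le L$, we have $\bar\Phi(x)\ge q/(2n)$, and the band gives
$$\max\{1-F_j(x),F_j(-x)\}\le4\bar\Phi(x)/q'+2\kappa^2\le\ell^2\bar\Phi(x).$$
At $\xi=x\ge0$, the part of the integral (A.3) over $\theta\le0$ is at most one. The remaining part increases with $x$, so it is at most $\{1-F_j(x)\}/\bar\Phi(x/\sqrt v)$. Using (A.1), and treating $x<0$ in the same way, we obtain
$$f_j\le\ell^3\exp\{C(1-v)\ell\}\,\phi_v\quad\text{on }[-L,L].$$
Lemma A.2 now gives (A.2) with
$$\Omega=(z-2)\ell_2/8. \tag{A.6}$$
If $v=1$, we may take $\beta$ arbitrarily small. For every fixed $\gamma<1$, we then get (A.2) with
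$$\Omega=(2/\pi)\gamma(z-2)\ell_2. \tag{A.7}$$

*Part 3: the case $\alpha\le1/4$.* Define
$$r=(1-\alpha)^{-2}-1+\ell^{-2},\qquad\tau^2=\eta+\min\{(z\ell_2)^{-2},\ell^{-1/2}\}.$$
Our aim in Parts 3 and 4 is to show that
$$|\mu|\le Cr\tau,\qquad\delta^+\le Cr\tau^2. \tag{A.8}$$

If $\eta>1/20$, then (A.4) gives $|\Phi(x)-\Phi\{(x-\mu)/s\}|\le Cr$ at $x=a$ and $x=b$. By Part 1, this implies $|\mu|+|\delta|\le Cr$, and (A.8) follows.

Let $\eta\le1/20$. Take any $\Omega$ for which (A.2) holds, and put $\omega_0=\min\{\Omega,(v/(10\eta))^{1/2}\}$. Label the pairs $(0,1)$ and $(\mu,s)$ as $(m_1,s_1)$ and $(m_2,s_2)$, with $s_1\le s_2$. For $|\omega|\le\omega_0$,
$$\frac{\phi_{s_1^2}(i\omega)}{\phi_v(i\omega)}=\sqrt{1-\eta}\,\exp\Big(-\frac{\eta\omega^2}{2v}\Big)\ge0.9. \tag{A.9}$$
At $m_1+i\omega$, the non-null part of each $f_j$ has modulus at most $\alpha\phi_v(i\omega)$. Hence (A.2) shows that the ratio of the two null densities at this point,
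$$Q(\omega)=\frac{s_1}{s_2}\exp\Big\{-\frac{(m_2-m_1)^2}{2s_2^2}+\frac{i(m_2-m_1)\omega}{s_2^2}-\frac{\omega^2}2\Big(\frac1{s_1^2}-\frac1{s_2^2}\Big)\Big\},$$
satisfies $|Q(\omega)-1|\le3(\alpha+\ell^{-2})\le0.8$ for all $|\omega|\le\omega_0$.

The continuous argument of $Q$ is therefore at most $Cr$ in absolute value, and $-\log|Q|\le Cr$. Taking $\omega=\omega_0$ gives
$$|\mu|\le Cr/\omega_0,\qquad|\delta|\le Cr/\omega_0^2.$$

If $z<\ell^{0.3}$ or $\eta>\ell^{-1/2}$, the choice (A.5) gives $\omega_0^{-2}\le C\tau^2$. In the remaining case, (A.5) first gives $|\delta|\le C\ell^{-1/2}$, and hence $1-v\le\ell^{-1/3}$. We may then use (A.6), which again gives $\omega_0^{-2}\le C\tau^2$. This proves (A.8).

*Part 4: the case $\alpha>1/4$.* Here $v=1-\eta$. Define $\omega_0$ as above, and let
$$K(u)=\int_{-1}^1(1-|y|)e^{iuy}\,dy=\Big\{\frac{\sin(u/2)}{u/2}\Big\}^2,$$
which is non-negative and has integral $2\pi$. By (A.3),
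$$T_j:=\int K(\omega_0\theta/v)\,e^{-\theta^2/(2v)}\,d\Lambda_j(\theta)=\int_{-1}^1(1-|y|)\frac{f_j(i\omega_0y)}{\phi_v(i\omega_0y)}\,dy.$$
Thus $|T_1-T_2|\le\ell^{-2}$ by (A.2).

Since $\Lambda_1\ge(1-\alpha)N(0,\eta)$, (A.9) gives $T_1\ge c_\eta(1-\alpha)$, where $c_0=1$ and $c_\eta=0.9$ for $\eta>0$. On the other hand, $\Lambda_2$ is a convolution with $N(0,v\delta)$, so its density is at most $(2\pi v\delta)^{-1/2}$. Hence $T_2\le\sqrt{2\pi/\delta}/\omega_0$, and
$$\delta\le\frac{2\pi+o(1)}{\{c_\eta(1-\alpha)\omega_0\}^2}. \tag{A.10}$$
Use (A.5) for $z<\ell^{0.3}$ and (A.6) otherwise. Since $(1-\alpha)^{-2}\le Cr$, we obtain (A.8).

*Part 5: proof of (a) and (c).* We have $r\tau^2z^2\le3\Delta+o(1)$ and
$$r\tau^2z\le r\eta z+r\ell^{-1/4}/\ell_2=o(1).$$
If $\mu\ne0$, then $\alpha\le1/4$ and $r\le4\alpha+\ell^{-2}$. Writing $r\tau=\sqrt r\,(r\tau^2)^{1/2}$, we see that (A.8) implies (a).

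For (c), we have $\Delta=\lim\{(1-\alpha)\ell_2\}^{-2}$. Indices $n$ with $\alpha\le1/4$ are covered by (a), since infinitely many of them can occur only if $\Delta=0$. For the others, apply (A.10) with $\omega_0=\Omega$. If $z<\ell^{0.3}$, then (A.5) gives $\delta z^2=o(1)$. Otherwise, (A.7) gives $\delta z^2\le\pi^3\Delta/(2\gamma^2)+o(1)$. Let $\gamma$ increase to one.

The argument for $\alpha>1/4$ in Parts 1, 2 and 4 uses the weight $1-\alpha$ only for the true distribution $F_1$. It therefore applies, for any true $\alpha$, when the procedure is run with $\alpha$ replaced by one. This proves the last assertion of the lemma.

*Part 6: proof of (b).* By (a), we may assume $\Delta>0$. Then $\alpha\eta\ell\to\Delta/2$, $\eta\ell\to\infty$ and $r\sim2\alpha$. It suffices to consider sequences of samples and parameters along which $\delta z^2$ exceeds a positive constant. By (A.8), $z^2/\ell$ is then bounded away from zero, and so $\tau^2\sim\eta$. Passing to a subsequence, we may assume that
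$$\frac\delta{\alpha\eta}\to x_1,\qquad\frac\mu{\alpha\sqrt\eta}\to x_2,\qquad\eta\to\eta_\infty.$$
Since $\delta z^2\le x_1\Delta+o(1)$, we need only show that $x_1\le1/\phi(1)=\sqrt{2\pi e}$.

Suppose $\eta_\infty=1$. The masses that $F_1$ and $F_2$ give to $(-1,1]$ differ by at most $4\kappa$. Hence
$$(1-\alpha)\{\phi(1)\delta+O(\alpha^2)\}\le\alpha+4\kappa,$$
which proves the claim.

Suppose $\eta_\infty<1$. Then (A.2) holds with $\Omega\sqrt\eta\to\infty$, by (A.5) if $\eta>\ell^{-1/2}$ and by (A.6) otherwise. Let $\rho_n$ be the signed measure $(\Lambda_1-\Lambda_2)/\alpha$, expressed in the variable $y=\theta/\sqrt\eta$. Its null part converges in total variation to the density $x_2\phi'-x_1\phi''/2$. Along a further subsequence, its non-null part converges vaguely to a difference $\Gamma_1-\Gamma_2$ of sub-probability measures.

The measures $\exp\{-\eta y^2/(2v)\}\rho_n(dy)$ are bounded in total variation. By (A.2) and (A.3), their Fourier transforms are at most $\ell^{-2}/\alpha=o(1)$ on any compact set, for large $n$. These measures therefore converge vaguely to zero. The weight converges locally uniformly to a positive function, so $\rho_n$ also converges vaguely to zero. Thus
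$$x_2\phi'-x_1\phi''/2=\Gamma_2-\Gamma_1.$$
Integration over $[-1,1]$ gives $x_1\phi(1)\le1$. ∎

**Lemma A.4.** *Fix $d>0$, and put $s^2=1+d/\ell$ and $t=\sqrt{2\ell}$. Suppose that for every small $\varepsilon>0$ there are, for infinitely many $n$, distributions*
$$A=p_AN(0,1)+(1-p_A)\,G_A*N(0,1-\eta),$$
$$B=p_BN(0,s^2)+(1-p_B)\,G_B*N\{0,(1-\eta)s^2\}$$
*with the following properties:*

1. *$\min(p_A,p_B)\ge1-\alpha+\ell^{-2}$ and $p_B\ge1-\varepsilon$;*
2. *the total variation distance between $A$ and $B$ is $o(1/n)$;*
3. *$B\le(1+\varepsilon)N(0,s^2)$ on $[-st,st]$, and $B(|x|>st)=o(1/n)$.*

*Then $\Pi\ge d$.*

*Proof.* Fix $q'\in(qe^{-d},q]$. Choose $b\ge0$ with $e^{-d}/q'<1+b<1/q$. Then choose $\varepsilon,\gamma>0$ so small that
$$e^d(1-\varepsilon+be^{-\gamma})>1/q',\qquad\varrho:=\frac{1-\varepsilon}{1+\varepsilon+b}>q.$$

Let $H=\{N(s,s^2)+N(-s,s^2)\}/2$ and $w=be^{1/2}/\cosh t$, so that $w=o(\ell^{-2})$. Put
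$$A'=(1-w)A+wH,\qquad B'=(1-w)B+wH,$$
and count $H$ as non-null, which (2) permits for both null variances. Draw $n$ labelled scores independently from either mixture. With probability tending to one, the labels define a configuration in $\mathcal P_n(\alpha,\eta)$. The two laws of the unlabelled sample differ by $o(1)$ in total variation.

At the point $sy$, the density of $wH$ relative to $N(0,s^2)$ is $b\cosh y/\cosh t$. By (A.1), $wH(|x|>st)=O\{\bar\Phi(t)\}=o(1/n)$. So under $B'$, with probability tending to one, all scores lie in $[-st,st]$, and each has posterior null probability at least $\varrho-o(1)$. Any procedure $R$ that satisfies the FDR requirement therefore has
$$q+o(1)\ge\varrho\,P_{B'}(R\ne\emptyset).$$
Consequently $P_{A'}(R=\emptyset)\ge1-q/\varrho-o(1)$, which is bounded away from zero.

Now let $x=s(t-\gamma)$. By (A.1), $n\bar\Phi(x)\to\infty$ and
$$B'(|X|>x)\ge2\bar\Phi(t-\gamma)\{1-\varepsilon+be^{-\gamma}-o(1)\}\ge2\bar\Phi(x)\,e^d\{1-\varepsilon+be^{-\gamma}-o(1)\}.$$
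Under $A'$, it follows that $S([-x,x])>2n\bar\Phi(x)/q'$ with probability tending to one. The oracle $\mathrm{BH}_{q'}$ for the null $N(0,1)$ then rejects all scores outside $[-x,x]$. At most $2n\bar\Phi(x)\{1+o_p(1)\}$ of these scores are null, so the oracle's number of true discoveries tends to infinity in probability. Averaging over the labels shows that $q'$ is not attainable. ∎

### Proof of Theorem 2.1

For a null case $i$, let $k_i^\pm$ be the value of $\hat k$ obtained when $X_i$ is replaced by $\pm\infty$. These values are independent of $X_i$.

Suppose that $X_i$ lies to the right of $I_{\hat k}$. Moving it to $+\infty$ does not change $I_{n+1}$. By downward induction, it changes neither $I_k$, nor $F_n$ on $I_k$, nor $S(I_k)$, for any $k\ge\hat k$. Hence $k_i^+=\hat k$. Likewise, $k_i^-=\hat k$ if $X_i$ lies to the left of $I_{\hat k}$.

On $E$, we have $I_{\hat k}\supseteq[-z_{\hat k},z_{\hat k}]$. Since $|\hat R|\ge\hat k$,
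$$\frac{1_E\,1(i\in\hat R)}{\max(|\hat R|,1)}\le\frac{1(X_i>z_{k_i^+})}{k_i^+}+\frac{1(X_i<-z_{k_i^-})}{k_i^-},$$
where a term is zero if its index does not exist. Each term on the right has expectation at most $q/(2n)$. Sum over $\mathcal H_0$ and apply Lemma A.1. ∎

### Proof of Theorem 2.4

Work on $E$. Since $I_k\supseteq[-z_k,z_k]$, the index selected by $\mathrm{BH}_q$ is at least $\hat k$. Thus $\hat R\subseteq\mathrm{BH}_q$.

For the other inclusion, we may assume $k^*\ge1$. Take $k\ge k^*$ and $(\mu,s)\in\mathcal C(I_{k+1})$, and put $u=|\mu|+\delta^+z_k/2$. Then $|\mu|+sz_k\le z_k+u$. Lemma A.3 gives $u=o(1)$ and $uz_k\le U+o(1)$. By (A.1), for large $n$,
$$\log\frac{\bar\Phi(z_k)}{\bar\Phi(z_k+u)}\le U+o(1)<\log\frac q{q'}.$$
Hence $z_k+u\le z'_k\le z'_{k^*}$.

Also, $I_{n+1}\subseteq[-0.63,0.63]$ and $z'_{k^*}>0.67$. Therefore $I_{k^*}\subseteq[-z'_{k^*},z'_{k^*}]$, and so $S(I_{k^*})\ge k^*$. It follows that $\hat k\ge k^*$, that $I_{\hat k}\subseteq I_{k^*}$, and that $\hat R\supseteq\mathrm{BH}_{q'}$. ∎

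### Proof of Theorems 2.2 and 2.3

The upper bounds follow from Theorems 2.1 and 2.4. For the lower bounds, it suffices to consider centre zero and $\Delta>0$. We verify the conditions of Lemma A.4 in three situations, writing $\delta=d/\ell$ and $v=1-\eta$.

*Construction 1.* Suppose that, along a subsequence, $(1-\alpha)\ell_2$ is bounded away from zero and $\{(1-\alpha)^{-2}-1\}\eta\ell\ge d'>d$.

Let $p_A=1-\alpha+\ell^{-2}$. Then $p_A^{-2}-1\sim(1-\alpha)^{-2}-1$, so $p_A^2\le\eta/(\eta+\delta)$ for large $n$. This gives $N(0,\eta+\delta)\ge p_AN(0,\eta)$. After convolution with $N(0,v)$, we see that $N(0,s^2)$ has the form required of $A$. Take $A=B=N(0,s^2)$ and $p_B=1$.

*Construction 2.* Suppose that $\alpha\to0$, $\Delta<\infty$ and $d<\sqrt{2\pi e}\,\Delta/2$.

Put $\beta=\delta/\eta$, so that $\beta\sim2d\alpha/\Delta\to0$. Define
$$g(y)=\tfrac12(1-y^2)^+\phi(y)+\varepsilon'\,1(|y|\le3),\qquad m=\int g=\phi(1)+6\varepsilon',$$
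where $\varepsilon'>0$ is so small that $2dm/\Delta<1$.

For large $n$, the function $\phi-\phi_{1+\beta}$ is negative outside $[-2,2]$. On $[-2,2]$, it equals $\beta\{(1-y^2)\phi(y)/2+o(1)\}$, while $g*N(0,v\beta)\to g$ uniformly. Hence
$$\phi-\phi_{1+\beta}\le\beta\,g*N(0,v\beta)\quad\text{on the whole line.}$$

Let $\alpha'=m\beta$, which is at most $\alpha-\ell^{-2}$ for large $n$. Let $G_B$ be the law of $\sqrt\eta\,Y$, where $Y$ has density $g/m$. Then
$$\Lambda:=(1-\alpha')N(0,\eta+\delta)+\alpha'G_B*N(0,v\delta)\ge(1-\alpha')N(0,\eta).$$
Take $A=B=\Lambda*N(0,v)$ and $p_A=p_B=1-\alpha'$. Since $G_B$ is bounded by a fixed multiple of $N(0,\eta s^2)$, we have $B\le\{1+o(1)\}N(0,s^2)$. This gives condition 3.

*Construction 3.* Suppose that, along a subsequence, $\pi^3/\{2(1-\alpha)\ell_2\}^2\ge d'>d$. In particular, $\alpha\to1$ along this subsequence.

Put $\lambda=1+\varepsilon$ and $\lambda'=1+2\varepsilon$. Let $G$ have mass $1-\varepsilon^2/2$ at zero, with the remaining mass spread according to the Laplace density $\lambda e^{-\lambda|u|}/2$. Let $\nu$ be the density of $G*N(0,2d)$. Let $B$ be the law of $Y/t+Z$, where $Y\sim\nu$ and $Z\sim N(0,1)$ are independent.

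Then $B$ has null component $N(0,s^2)$ with weight $p_B=1-\varepsilon^2/2$. Its other component is the law of $V/t+sZ$, where $V$ has the Laplace density. On $[-st,st]$, the density of this component relative to $N(0,s^2)$ is at most $\mathrm Ee^{|V|}=\lambda/\varepsilon$. By (A.1), its mass outside this interval is at most $2\bar\Phi(t)\,\mathrm Ee^{|V|(1+1/t)}=o(1/n)$. Thus condition 3 holds.

To construct $A$, we move most of $\nu$ onto a lattice. For $\varepsilon'>0$, let $\chi$ be the real function with Fourier transform
$$e^{-d\omega^2}\Big[\exp\Big\{-\varepsilon'\cosh\frac{\pi\omega}{2\lambda'}\Big\}-1\Big].$$
On the strip $|\operatorname{Im}\omega|\le\lambda'$, the hyperbolic cosine has non-negative real part, so the bracket has modulus at most two. Shift the inversion contour to the edges of this strip. Dominated convergence then gives
$$\sup_ue^{\lambda'|u|}|\chi(u)|\to0\qquad(\varepsilon'\to0).$$

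Now $\nu(u)$ is bounded below by a positive multiple of $e^{-\lambda|u|}$, and $\int e^{-\lambda'|u-y|}dG(y)$ is bounded above by a multiple of $e^{-\lambda|u|}$. We can therefore fix $\varepsilon'$, independently of $n$, so that $|G*\chi|\le\varepsilon\nu$. The function $\nu_1=(\nu+G*\chi)/(1+\varepsilon)$ then satisfies
$$0\le\nu_1\le\nu,\qquad\nu_1(0)\ge\frac{(1-\varepsilon)^3}{\sqrt{4\pi d}},\qquad|\hat\nu_1(\omega)|\le\exp\Big\{-\frac{\varepsilon'}2e^{\pi|\omega|/(2\lambda')}\Big\}.$$

Put $\Omega=(2/\pi)\lambda'(1+\varepsilon)\ell_2$ and $h=2\pi/\Omega$. Let $\nu_2$ be the measure with mass $h\nu_1(jh)$ at $jh$ for each integer $j$. By Poisson summation, uniformly for $|\omega|\le2$,
$$\hat\nu_2(\omega)-\hat\nu_1(\omega)=\sum_{j\ne0}\hat\nu_1(\omega+j\Omega)=O(n^{-4}).$$

Let $\nu_A$ be the positive measure $\nu-\nu_1+\nu_2$, normalized by its total mass $1+O(n^{-4})$. Let $A$ be the law of $Y_A/t+Z$, where $Y_A\sim\nu_A$ is independent of $Z$. By Fourier inversion, the densities of $A$ and $B$ differ everywhere by at most
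$$\frac t{2\pi}\int|\hat\nu_A(\omega)-\hat\nu(\omega)|\,n^{-\omega^2}d\omega=O(tn^{-4}).$$
Together with $B(|x|>st)=o(1/n)$, this proves condition 2.

The null weight of $A$ is the mass of $\nu_A$ at zero, which satisfies
$$p_A\ge\{1-o(1)\}\,\frac{(1-\varepsilon)^3}{(1+\varepsilon)(1+2\varepsilon)}\,\frac{\pi^{3/2}}{2\sqrt d\,\ell_2}.$$
Since $1-\alpha\le\pi^{3/2}/(2\sqrt{d'}\,\ell_2)$, condition 1 holds for small $\varepsilon$ and large $n$.

*Conclusion.* Let $0<d<d'<\Delta/2$. By (3), for each large $n$, either $\{(1-\alpha)\ell_2\}^{-2}>d'$, or this inequality fails and $\{(1-\alpha)^{-2}-1\}\eta\ell>d'$. One of these alternatives holds along a subsequence. Construction 3 applies to the first, since $\pi^3/4>1$, and Construction 1 applies to the second. Hence $\Pi\ge\Delta/2$, which proves Theorem 2.2 and also Theorem 2.3 when $\Delta=\infty$.

For finite $\Delta$, Construction 2 gives the lower bound in Theorem 2.3(i), and Construction 3 gives the lower bound in Theorem 2.3(ii). ∎

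## References

[1] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Statist. Soc. B*, 57:289–300, 1995.

[2] R. H. Berk and D. H. Jones. Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete*, 47:47–59, 1979.

[3] T. T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.*, 38:100–145, 2010.

[4] A. Carpentier, S. Delattre, E. Roquain and N. Verzelen. Estimating minimum effect with outlier selection. *Ann. Statist.*, 49:272–294, 2021.

[5] H. Dai and R. Charnigo. Contaminated normal modeling with application to microarray data analysis. *Canad. J. Statist.*, 38:315–332, 2010.

[6] D. L. Donoho. One-sided inference about functionals of a density. *Ann. Statist.*, 16:1390–1420, 1988.

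[7] B. Efron. Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *J. Amer. Statist. Assoc.*, 99:96–104, 2004.

[8] B. Efron. *Large-Scale Inference: Empirical Bayes Methods for Estimation, Testing, and Prediction*. Cambridge University Press, 2010.

[9] J. A. Ferreira and A. H. Zwinderman. On the Benjamini–Hochberg method. *Ann. Statist.*, 34:1827–1849, 2006.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[11] J. Jin and T. T. Cai. Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Amer. Statist. Assoc.*, 102:495–506, 2007.

[12] S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

[13] L. Lei and W. Fithian. AdaPT: an interactive procedure for multiple testing with side information. *J. R. Statist. Soc. B*, 80:649–679, 2018.

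[14] X. Niu, P. Li and Y. Fu. Testing homogeneity in a heteroscedastic contaminated normal mixture. arXiv:2507.15630, 2025.

[15] E. Roquain and N. Verzelen. False discovery rate control with unknown null distribution: is it possible to mimic the oracle? *Ann. Statist.*, 50:1095–1123, 2022.

[16] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.*, 60:901–915, 2020.

[17] Q. Wang, S. Chai and C. Gao. Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992, 2026.
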